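# Pruning at Initialization: The Price of a Data-Free Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many more weights does a network need if its mask is chosen without data? We answer this question for a target that is a sparse layer with $s$ weights and density $p$. A data-free mask of depth $L\le\log(1/p)$ needs order $sLp^{-1/L}$ weights to explain even a fixed fraction of the target's variance. The bound covers all architectures, activations and training algorithms, provided that the trained function is not much more sensitive to its input than the target is. Independent random pruning attains the bound up to a factor $O(\log 2L)$. We also determine the value of partial access to data. At fixed depth, a mask that carries $\theta s\log(1/p)$ nats about the target needs $sp^{-(1-\theta)/L+o(1)}$ weights, and this many suffice. The upper bounds extend to deep nonlinear targets.

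## 1 Introduction

The lottery ticket hypothesis [1] asserts that dense networks contain very sparse subnetworks that train equally well. Methods such as SNIP [2], GraSP [3] and SynFlow [4] look for these subnetworks before training, using one batch of examples or none. Their masks perform about as well when the data are corrupted or the mask is shuffled within each layer. Yet they remain worse than masks found after training [5], [6].

Bar and Giryes [7] related pruning at initialization to sketching. They bounded the error of a data-free mask for a linear predictor, in support of the view that the search for sparse networks may be data independent. Their bound is useful when the trained weights remain comparable to the initial ones, and they left deeper models open. In a deeper model, training can compensate for a poor mask by rerouting signals, cancelling unwanted terms or using the nonlinearity. To know what data are worth, one must know how far this compensation can go.

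We determine this for a basic task. The target is a linear layer with $s$ nonzero weights, which occupy a fraction $p$ of its entries. A mask chosen with knowledge of the target needs $s$ weights. We show that a data-free mask of depth $L$ needs about

$$W= s\cdot L\,p^{-1/L}$$

weights. At depth one this is the whole dense layer. The overhead is polynomial in $1/p$ at every fixed depth, and it falls to about $\log(1/p)$ at logarithmic depth.

More generally, let $I$ be the mutual information between the mask and the target. Up to lower-order terms, the best possible masks satisfy

$$\frac Is+L\log\frac{W}{sL}=\log\frac1p. \tag{1}$$

The right-hand side is the information needed to locate one weight of the target. The first term is the part supplied by data during pruning. The second is the part that training supplies later, by choosing among $W/(sL)$ edges in each of $L$ layers. Our main lower bound says that real-valued weights and nonlinear neurons achieve no more than these discrete choices.

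Our contributions are (i) a lower bound for every pruning rule, in terms of its size, depth and information; (ii) a proof that random pruning is nearly optimal among data-free rules; (iii) the tradeoff (1), which implies that a substantially better mask needs as many examples, in order, as learning the target; and (iv) data-free masks for deep nonlinear targets.

## 2 Related Work

The closest barrier to pruning at initialization is due to Kumar, Luo and Sellke [8]. They extend the law of robustness [9] to sparse networks that interpolate noisy labels, with the parameter count replaced by $W$ plus the information in the mask. A mask that keeps $W$ of $N$ weights carries at most $W\log(eN/W)$ nats, so data are worth at most a logarithmic factor in their bound. We take from them the use of mutual information together with a robustness hypothesis. Our gap is polynomial, holds for noiseless targets, and has a matching upper bound.

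On the positive side, Gadhikar et al. [10] bound the extra width that randomly masked networks need to represent a target. Dao et al. [11] express sparse matrices as products of fixed butterfly patterns, with logarithmic overhead and at least logarithmic depth. Pham et al. [12] study masks chosen at initialization through graphon limits. These works do not bound the number of weights needed by an arbitrary data-free mask. In strong lottery ticket theorems [13], [14], the mask depends on the target and the weights are frozen, which is the reverse of our setting.

Pippenger and Yao [15] showed that a depth-$L$ graph that routes every permutation of $n$ items along disjoint paths needs about $n^{1+1/L}$ edges. Their lower bound counts routings, so it does not cover networks that mix signals. Shoup and Smolensky [16] obtained bounds of the same shape for exact linear circuits, from the dimension spanned by products of matrix entries; see also [17]. We combine their idea with a trace bound on rank [18] and a sketch of the Jacobian. This handles constant error, nonlinear networks and partially informed masks.

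Our upper bounds use the spread lemma [19]–[21], which we prove by the planting argument of [22]. For deep targets we also use unrolling, as in depth-universal circuits [23].

## 3 Masks, Targets and Sketching

**Notations.** Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\nabla f$ for the Jacobian. The input is $x\sim\mathcal N(0,I_n)$. The letters $c,C$ denote positive absolute constants.

A *mask* $G$ is a finite directed acyclic graph with $n$ labelled input nodes, which have no incoming edges, and $n$ labelled output nodes. Its edges are all the connections left after pruning, including skip connections. Its *depth* is the length of its longest path.

In a *network on $G$*, each non-input node computes an arbitrary locally Lipschitz function of its parents. This includes ordinary neurons with any weights and biases, as well as pooling and gating.

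**Problem statement.** Fix $k\le n$ and put $s=nk$ and $p=k/n$. A *target* is a matrix $A\in\{0,\pm1\}^{n\times n}$ with exactly $k$ nonzeros in each row and column. Thus $\mathbb E\|Ax\|^2=\|A\|_F^2=s$.

**Definition 3.1.** Let $0<\gamma\le1$ and $K\ge1$. A mask $G$ *$(\gamma,K)$-fits* $A$ if some network $f$ on $G$ satisfies

$$\mathbb E\|f(x)-Ax\|^2\le(1-\gamma)s,\qquad \mathbb E\|\nabla f(x)\|_F^2\le K^2s .$$

The first condition says that $f$ explains a fraction $\gamma$ of the variance. The second says that $f$ is, in mean square, at most $K$ times as sensitive as the target. It holds whenever $f$ is $K\sqrt k$-Lipschitz, and it puts no bound on individual weights or layers. For linear networks it follows from the first condition, with $K=2$.

Let $W^\star$ be the least $W$ for which some random mask, with at most $W$ edges and depth at most $L$, $(\gamma,K)$-fits each fixed target with probability at least $1/2$. The price of pruning without data is $W^\star/s$.

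To describe rules that use data, we make the target random.

**Definition 3.2.** A random set $X$ is *$\rho$-spread* if $\Pr[F\subseteq X]\le\rho^{|F|}$ for every set $F$. A random target is *diffuse* if its support is $ep$-spread.

Diffuse targets exist when $k$ divides $n$. Split the matrix into $k^2$ square blocks of side $1/p$ and put an independent uniform permutation matrix in each. The spread condition follows from

$$\frac{(m-j)!}{m!}\le (m!)^{-j/m}\le\Big(\frac em\Big)^j,\qquad 0\le j\le m. \tag{2}$$

A *pruning rule* is a random mask $G$ jointly distributed with $A$. It is *data-free* if $I(G;A)=0$.

**Connection to sketching.** For initial and trained weights $w^0,w^\star\in\mathbb R^n$, the error bound of [7] with $m$ sampled entries is $\max_j|w^\star_j/w^0_j|^2\,\|w^0\|_1^2/m$. If $w^\star$ is a row of the random target above, Markov's inequality shows that this is at least $n^2/(4m)$ with probability at least $1/2$. It then beats the trivial error $k$ only when $m>n/(4p)$. Our targets therefore lie in the regime that this bound leaves open.

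We use the sampling argument behind sketching [24] for a different purpose: to replace a nonlinear network by an average of a few of its Jacobians.

## 4 Pruning Size and Approximation Error

All proofs are in the appendix.

Give each edge of $G$ a real variable, and let $\Phi_G(w)$ be the matrix of the resulting linear network. Its $(i,j)$ entry is the sum, over paths from input $j$ to output $i$, of the product of the variables on the path. If $G$ has depth at most $L$, then $\Phi_G$ is a polynomial map of degree at most $L$. The first lemma reduces every network to this map.

**Lemma 4.1.** *For every network $f$ on $G$ and almost every $x$, the matrix $\nabla f(x)$ lies in the image of $\Phi_G$. If $G$ $(\gamma,K)$-fits $A$, then for every integer $T\ge1$ there are $w^1,\dots,w^T$ such that*

$$\Big\|\frac1T\sum_{i=1}^T\Phi_G(w^i)-A\Big\|_F^2\le\Big(1-\gamma+\frac{K^2}{T}\Big)s .$$

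The second lemma shows that a polynomial map of low degree comes close to few sparse matrices. It remains effective when the number of variables is far larger than $s\log(1/p)$, where parameter counting gives nothing.

**Lemma 4.2.** *Let $\Psi:\mathbb R^M\to\mathbb R^{n\times n}$ be a polynomial map of degree at most $d$. Let $0<2\tau\le\beta\le1$ and $t=\lceil(\beta-\tau)s\rceil$. For a diffuse target $A$,*

$$\Pr\Big[\exists w:\ \|\Psi(w)-A\|_F^2\le(1-\beta)s\Big]\le\binom{M+td}{M}\Big(\frac{120\,p}{\tau^3}\Big)^t .$$

We can now state the main lower bound. Define the increasing function

$$h(y)=\log(1+y)+y\log(1+1/y),\qquad h(0)=0.$$

**Theorem 4.3.** *Let $A$ be diffuse. Suppose that a pruning rule $G$ has at most $W$ edges and depth at most $L$, and $(\gamma,K)$-fits $A$ with probability at least $\delta>0$. For $0<\tau\le\gamma/3$, put*

$$T=\lceil K^2/\tau\rceil,\qquad t=\lceil(\gamma-2\tau)s\rceil,\qquad \Lambda=\log\frac{\tau^3}{120\,p}-\frac{I(G;A)+\log2}{\delta t}.$$

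*Then*

$$L\,h\Big(\frac{TW}{tL}\Big)\ge\Lambda. \tag{3}$$

*In particular, if $\Lambda\ge L/2$, then*

$$W\ge\frac{tL}{20\,T}\,e^{\Lambda/L}. \tag{4}$$

We compare this with random pruning. For $L\ge2$, take layers $V_0,\dots,V_L$ of $s$ nodes each, and let $E$ be the set of all edges between consecutive layers. Regard $V_0$ as $k$ *ports* for each input and $V_L$ as $k$ ports for each output. For $Y\subseteq E$, let $G(Y)$ be the mask obtained by merging the ports of each input and of each output, and then merging parallel edges.

Call $Y$ *$q$-random* if it contains each edge independently with probability $q$. Then $G(Y)$ is an independent random pruning of the fully connected network with widths $n,s,\dots,s,n$. Its density is $1-(1-q)^k$ in the first and last layers and $q$ in the others.

**Theorem 4.4.** *Let $n,L\ge2$, and let $A$ be any real $n\times n$ matrix with at most $k$ nonzeros in each row and column.*

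*(a) Let $r\ge1$ be an integer, and let $Y$ be $q$-random with $q=\min\{1,30rp^{-1/L}/s\}$. The mask $G(Y)$ has at most $30r\,sLp^{-1/L}$ edges in expectation. A linear network on it computes $A$ with some entries replaced by zero, and the expected number of replaced entries is at most $2^{-r}sL$.*

*(b) Let $A$ be random, with any law on a finite set of such matrices, and let $1\le\Delta\le p^{-1/L}$. There is a pruning rule $G$ of depth at most $L$, with at most $2\Delta sL$ edges in expectation, on which a linear network always computes $A$ exactly, and*

$$\frac{I(G;A)}{s}+L\log\Delta\le\log\frac1p+3L .$$

Together, the two theorems give the price of a data-free mask and the tradeoff (1).

**Theorem 4.5.** *Let $k$ divide $n$.*

*(a) Let $0<\gamma<1$, $K\ge1$ and $p\le(\gamma^3/12960)^2$. For $1\le L\le\log(1/p)$,*

$$\frac{c\gamma^5}{K^2}\ \le\ \frac{W^\star}{sLp^{-1/L}}\ \le\ C\log\frac{2L}{1-\gamma}.$$

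*For larger $L$,*

$$W^\star\ge \frac{c\gamma^2}{K^2}\cdot\frac{s\log(1/p)}{\log\big(2L/\log(1/p)\big)} .$$

*(b) Fix $L\ge2$ and $0\le\theta<1$, let $p\to0$, and let $A$ be diffuse. Consider rules of depth at most $L$ with $I(G;A)\le(\theta+o(1))\,s\log(1/p)$ that $(1-o(1),p^{-o(1)})$-fit $A$ with probability $1-o(1)$. The necessary and sufficient number of edges for such rules is*

$$s\,p^{-(1-\theta)/L+o(1)} .$$

## 5 Consequences for Existing Pruning Methods

### 5.1 SynFlow and Data-Free Scores

SynFlow, magnitude pruning at initialization, and the randomized data-free variants in [7] all produce masks that are independent of the target. Theorem 4.5(a) applies to them for every dense architecture and initialization, and for any number of scoring rounds.

For fixed $\gamma<1$ and $K$, and for $L\le\log(1/p)$, none of these methods can save more than a factor $O(\log 2L)$ over the random mask of Theorem 4.4(a). The same holds for any future data-free score. This is consistent with the shuffling experiments in [5], [6].

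### 5.2 SNIP and Scores Computed from a Batch

SNIP and GraSP see labelled examples. Suppose that the labels are $y=Ax+\sqrt k\,z$ with independent $z\sim\mathcal N(0,I_n)$, so that signal and noise have equal variance.

**Corollary 5.1.** *If $G$ is computed from $m$ independent examples and from randomness independent of them and of $A$, then $I(G;A)\le sm\log2/(2k)$. Hence, in the setting of Theorem 4.5(b), a rule that sees $o(k\log(1/p))$ examples needs $sp^{-1/L+o(1)}$ edges, as a data-free rule does.*

For comparison, $O(k\log(1/p))$ examples suffice to estimate $A$ to any fixed relative error by sparse least squares [25]. So a pruning method improves the exponent of random pruning only when its batch is, up to a constant factor, large enough to learn the target. This holds regardless of its running time.

## 6 Pruning in Other Settings

**Deep targets.** A *$k$-sparse network* has $D$ layers of width $n$, arbitrary biases and locally Lipschitz activations, and at most $k$ nonzeros in each row and column of every weight matrix. It has at most $sD$ weights.

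**Corollary 6.1.** *In each case below there is a random mask whose law depends only on the stated parameters. For each fixed $k$-sparse network, with probability at least $1-1/n$, some network on the mask computes the same function exactly.*

*(a) For any $L\ge2$, the mask has depth at most $DL$ and $O\big(sD\cdot Lp^{-1/L}\log(nDL)\big)$ edges in expectation.*

*(b) If $n\to\infty$, $2\le k=n^{o(1)}$, $D\to\infty$ and $D\le n$, the mask has depth $(1+o(1))D$ and $Dn^{1+o(1)}$ edges in expectation.*

Part (b) gives a regime in which the data independence suggested in [7] nearly holds, however far the weights move from their initial values.

**ReLU networks and scalar outputs.** For ReLU networks, high accuracy can replace the sensitivity condition. A polynomial gap also persists when there is only one output.

**Theorem 6.2.** *Let $A$ be diffuse, and let the pruning rule $G$ have at most $W$ edges and depth at most $L$.*

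*(a) Suppose that with probability at least $\delta$, some network $f$ on $G$, made of ReLU and affine neurons, satisfies*

$$\mathbb E\|f(x)-Ax\|^2\le \frac{s}{32n^3(W+1)^{2L}} .$$

*Then the conclusions of Theorem 4.3 hold with $T=1$, $\tau=1/4$ and $t=\lceil s/4\rceil$.*

*(b) Let $G$ instead have $2n$ independent standard Gaussian inputs $(x,y)$ and one affine output. Let each hidden neuron apply, to an affine form of its parents, a $C^2$ activation with bounded first and second derivatives. Suppose that with probability at least $\delta$, some such network satisfies*

$$\mathbb E(f-y^TAx)^2\le(1-\gamma)s,\qquad \mathbb E\|\nabla_y\nabla_xf\|_F^2\le K^2s .$$

*Then the conclusions of Theorem 4.3 hold with $(W,L)$ replaced by $(2W,2L-1)$.*

## 7 Conclusion and Future Work

For a sparse layer, choosing the mask without data multiplies the number of weights by about $Lp^{-1/L}$. Random pruning nearly achieves this factor. Improving its exponent requires information about the target, at the rate given by (1).

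**Limitation.** The bounds match for single-layer targets. For deep targets we prove upper bounds but do not determine the optimal tradeoff. The upper bounds concern representation and use wide hidden layers, of width $s$ in Theorem 4.4. We do not show that gradient descent finds the weights, and the price may be higher at width $O(n)$. At constant accuracy, the lower bound for nonlinear networks needs the sensitivity condition, and we do not know whether it can be removed. Finally, diffuse targets have no preferred support, whereas real tasks may share structure, such as locality, that a fixed mask can exploit.

## Appendix: Useful Lemmas and Proofs

We begin with the two facts about spread sets that the upper bounds need. They are versions of results in [19]–[22], proved here for completeness.

**Lemma A.1.** *Let $X$ be a $\rho$-spread subset of a finite set, let $Y$ be an independent $q$-random subset with $0<q<1$, and put $Z=X\cup Y$. Given $(X,Y)$, draw $X'$ from the conditional law of $X$ given $Z$. For every $\lambda\ge1$,*

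$$\mathrm{KL}(P_Z\|P_Y)+\mathbb E|X\cap X'|\,\log\lambda\le\mathbb E|X|\,\log(1+\lambda\rho/q).$$

*Proof.* Let $\mu$ be the law of $X$. The likelihood ratio of $Z$ with respect to $Y$ is

$$R(z)=\sum_{U\subseteq z}\mu(U)q^{-|U|},$$

and $X'$ equals $U\subseteq Z$ with conditional probability $\mu(U)q^{-|U|}/R(Z)$. Since $\Pr[U\subseteq Z\mid X]=q^{|U\setminus X|}$,

$$\mathbb E\big[R(Z)\lambda^{|X\cap X'|}\,\big|\,X\big]=\sum_U\mu(U)\Big(\frac\lambda q\Big)^{|X\cap U|}\le\sum_{F\subseteq X}\Big(\frac{\lambda\rho}q\Big)^{|F|}=\Big(1+\frac{\lambda\rho}q\Big)^{|X|}.$$

The inequality groups the sets $U$ by $F=X\cap U$. Take logarithms, apply Jensen's inequality and average over $X$. The claim follows because $\mathbb E\log R(Z)=\mathrm{KL}(P_Z\|P_Y)$. ∎

**Lemma A.2.** *Let $X$ be $\rho$-spread, and let $\mathcal X$ be the family of its possible values. If $Y$ is $q$-random with $q\ge\min\{1,4r\rho\}$ for an integer $r\geq1$, then*

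$$\mathbb E\min_{U\in\mathcal X}|U\setminus Y|\le2^{-r}\,\mathbb E|X| .$$

*Proof.* The claim is trivial if $4r\rho\ge1$. Otherwise, couple $Y$ so that it contains independent $4\rho$-random sets $Y_1,\dots,Y_r$, which are also independent of $X$. We construct $X_0=X,X_1,\dots,X_r$ with two properties, both conditional on $Y_1,\dots,Y_i$:

- $X_i$ is $\rho$-spread.
- For every possible value $U$ of $X_i$, the set $U\cup Y_1\cup\dots\cup Y_i$ contains a member of $\mathcal X$.

Condition on $Y_1,\dots,Y_i$ and apply Lemma A.1 to $X_i$ and $Y_{i+1}$ with $\lambda=4$. Relative entropy is nonnegative, so $\mathbb E|X_i\cap X_i'|\le\mathbb E|X_i|/2$.

Set $X_{i+1}=X_i'\setminus Y_{i+1}$. Since $X_i'\subseteq X_i\cup Y_{i+1}$, we have $X_{i+1}\subseteq X_i\cap X_i'$. The first property persists because $X_{i+1}\subseteq X_i$ and $X_i$ is conditionally independent of $Y_{i+1}$. The second persists because $X_i'$ is a possible value of $X_i$.

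Finally, the minimum in the statement is at most $|X_r|$, and $\mathbb E|X_r|\le2^{-r}\mathbb E|X|$. ∎

### A.1 Proof of Lemma 4.1

The function $g_v(x)$ computed at a node $v$ is locally Lipschitz. By Rademacher's theorem, all these functions are differentiable at almost every $x$. Fix such a point and a non-input node $v$.

Suppose that a direction $\xi$ is orthogonal to $\nabla g_u(x)$ for every parent $u$ of $v$. Moving from $x$ to $x+\eta\xi$ changes every parent by $o(\eta)$, and hence changes $g_v$ by $o(\eta)$. So $\xi$ is also orthogonal to $\nabla g_v(x)$. It follows that

$$\nabla g_v(x)=\sum_{u\to v}w_{uv}\nabla g_u(x)$$

for some real numbers $w_{uv}$. Expanding this recursion gives $\nabla f(x)=\Phi_G(w)$.

Now let $f$ be as in Definition 3.1. Gaussian integration by parts gives $\mathbb E\nabla f-A=\mathbb E[(f(x)-Ax)x^T]$. The coordinates of $x$ are orthonormal in $L^2$, so Bessel's inequality yields $\|\mathbb E\nabla f-A\|_F^2\le(1-\gamma)s$. For independent Gaussian inputs $x^1,\dots,x^T$,

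$$\mathbb E\Big\|\frac1T\sum_i\nabla f(x^i)-A\Big\|_F^2\le\|\mathbb E\nabla f-A\|_F^2+\frac1T\mathbb E\|\nabla f\|_F^2\le\Big(1-\gamma+\frac{K^2}T\Big)s .$$

Some choice of the points outside the exceptional null set satisfies this bound. ∎

### A.2 Proof of Lemma 4.2

Index matrix positions by $a$. Call a set $F$ of $t$ positions *heavy* if there is a point $w_F$ such that

$$\|\Psi(w_F)\|_F^2\le4s\quad\text{and}\quad|\Psi_a(w_F)|\ge\tau/2\ \text{ for all }a\in F .$$

Let $\mathcal H$ be the family of heavy sets. It does not depend on $A$.

*Step 1: the support of an approximable target contains a heavy set.* Let $S$ be the support of $A$, and suppose that $B=\Psi(w)$ satisfies $\|B-A\|_F^2\le(1-\beta)s$. Then $\|B\|_F\le2\sqrt s$. Since $A_a=\pm1$ on $S$,

$$\beta s\le\sum_{a\in S}\big(1-(B_a-A_a)^2\big)\le\sum_{a\in S}\min\{1,2|B_a|\}.$$

The positions with $|B_a|<\tau/2$ contribute at most $\tau s$. Hence at least $t$ positions of $S$ have $|B_a|\ge\tau/2$.

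*Step 2: there are few heavy sets.* For $F\in\mathcal H$ let $P_F(w)=\prod_{a\in F}\Psi_a(w)$, and define the square matrix

$$Q_{F,F'}=\frac{P_{F'}(w_F)}{P_F(w_F)},\qquad F,F'\in\mathcal H .$$

Every $P_{F'}$ is a polynomial of degree at most $td$ in $M$ variables. A linear relation among these polynomials gives the same relation among the columns of $Q$. Therefore

$$\operatorname{rank}Q\le\binom{M+td}{M}.$$

In the expansion of $(\sum_a\Psi_a(w_F)^2)^t$, each product over $t$ distinct positions appears $t!$ times. As $t\ge\tau s$, every row of $Q$ satisfies

$$\sum_{F'}Q_{F,F'}^2\le\Big(\frac2\tau\Big)^{2t}\frac{(4s)^t}{t!}\le\Big(\frac{16es}{\tau^2t}\Big)^t\le\Big(\frac{16e}{\tau^3}\Big)^t .$$

The diagonal entries of $Q$ equal one. The trace is at most the sum of the singular values, so Cauchy–Schwarz gives

$$|\mathcal H|^2=(\operatorname{tr}Q)^2\le\operatorname{rank}Q\cdot\sum_{F,F'}Q_{F,F'}^2\le\binom{M+td}{M}\,|\mathcal H|\Big(\frac{16e}{\tau^3}\Big)^t .$$

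*Step 3: union bound.* Each heavy set lies in $S$ with probability at most $(ep)^t$. The lemma follows from Steps 1 and 2, since $16e^2<120$. ∎

### A.3 Proof of Theorem 4.3

First fix a mask $G$. The map $\Psi(w^1,\dots,w^T)=T^{-1}\sum_i\Phi_G(w^i)$ has at most $TW$ variables and degree at most $L$. Apply Lemmas 4.1 and 4.2 with $\beta=\gamma-\tau$. The probability that this fixed mask fits $A$ is at most

$$\pi:=\exp\Big(tL\,h\Big(\frac{TW}{tL}\Big)\Big)\Big(\frac{120p}{\tau^3}\Big)^t .$$

Here we used $\binom{M+u}{M}\le(M+u)^{M+u}/(M^Mu^u)=e^{u\,h(M/u)}$.

Now let $G$ be the pruning rule. The event that $G$ fits $A$ has probability at least $\delta$ under the joint law of $(G,A)$, and at most $\pi$ under the product of the marginals. Data processing for relative entropy, applied to the indicator of this event, gives

$$I(G;A)\ge\delta\log(1/\pi)-\log2 .$$

This inequality is trivial if $\pi\ge1$. Rearranging it gives (3).

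Put $y=TW/(tL)$ and suppose that $\Lambda\ge L/2$. Since $h(1/6)<1/2$, inequality (3) forces $y\ge1/6$. Then

$$e^{\Lambda/L}\le e^{h(y)}\le e(1+y)\le7ey\le20y,$$

which is (4). ∎

### A.4 Proof of Theorem 4.4

Let $S$ be the support of $A$. Choose the following injections independently and uniformly:

- for each input $j$, from the nonzeros in column $j$ to its $k$ ports;
- for each output $i$, from the nonzeros in row $i$ to its $k$ ports;
- for each hidden layer, from $S$ to its $s$ nodes.

Each entry $(i,j)\in S$ receives a path from a port of $j$ to a port of $i$, and these paths are vertex-disjoint. Let $X\subseteq E$ be their union, so $|X|\le sL$. We call the possible values of $X$ *routings*.

We claim that $X$ is $\rho$-spread with

$$\rho=e^2p^{-1/L}/s .$$

If $F\subseteq X$ has positive probability, then $F$ is a vertex-disjoint union of paths, each of which must belong to the route of some entry. Sum over all assignments of entries to these paths. By (2), the probability of a given assignment is at most a product with a factor $e/s$ for each hidden node of $F$ and a factor $e/k$ for each port of $F$. The sum is therefore at most a product over the paths of $F$, in which a path with $\ell$ edges contributes as follows.

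| Ports on the path | Possible entries, at most | Contribution, at most |
|---|---|---|
| none | $s$ | $s(e/s)^{\ell+1}=e^{\ell+1}s^{-\ell}$ |
| one | $k$ | $k(e/k)(e/s)^{\ell}=e^{\ell+1}s^{-\ell}$ |
| two, so $\ell=L$ | $1$ | $(e/k)^2(e/s)^{L-1}=e^{L+1}s^{-L}/p$ |

Each contribution is at most $\rho^\ell$, which proves the claim.

(a) The expected number of edges is at most $qLs^2$. Since $4e^2<30$, Lemma A.2 gives a routing, depending on $Y$, with at most $2^{-r}sL$ edges outside $Y$ in expectation. Each missing edge breaks one route.

On every intact route, put the corresponding entry of $A$ on the first edge and $1$ on the other edges. Give all remaining edges weight zero. The routes share no hidden node, so the network computes $A$ with the entries of the broken routes replaced by zero.

(b) Given $A$, draw $X$ as above and an independent $q$-random set $Y$ with $q=\Delta/s<1$. Put $Z=X\cup Y$ and $G=G(Z)$. This mask contains a whole routing, so a linear network on it computes $A$. It has at most $sL+\Delta sL\le2\Delta sL$ edges in expectation.

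The law of $Y$ does not depend on $A$. Data processing and Lemma A.1 with $\lambda=1$ therefore give

$$I(G;A)\le\mathbb E_A\,\mathrm{KL}(P_{Z|A}\|P_Y)\le sL\log\Big(1+\frac{e^2p^{-1/L}}\Delta\Big)\le sL\log\frac{(1+e^2)p^{-1/L}}{\Delta}.$$

The claim follows from $\log(1+e^2)<3$. ∎

### A.5 Proof of Theorem 4.5

(a) A mask that fits each fixed target with probability at least $1/2$ also fits an independent diffuse target with that probability. Apply Theorem 4.3 with $I(G;A)=0$, $\delta=1/2$ and $\tau=\gamma/3$. Writing $\alpha=\gamma^3/12960$, we obtain

$$\Lambda\ge\log(\alpha/p)\ge\tfrac12\log(1/p),\qquad t/T\ge\gamma^2s/(12K^2).$$

If $L\le\log(1/p)$, then (4) applies and $e^{\Lambda/L}\ge\alpha p^{-1/L}$. This gives the first lower bound.

For larger $L$, put $u=\log(1/p)/(2L)\le1/2$. Inequality (3) gives $h(TW/(tL))\ge u$. For $y\le1$ we have $h(y)\le y\log(2e/y)$, and this is smaller than $u$ at $y=u/(20\log(1/u))$. Hence $TW/(tL)\ge u/(20\log(1/u))$, which is the second lower bound.

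For the upper bound at $L=1$, use the dense layer, which has $s/p$ edges. For $L\ge2$, use Theorem 4.4(a) with $r=\lceil\log_2(4L/(1-\gamma))\rceil$. By Markov's inequality, with probability at least $1/2$ the mask both loses at most $(1-\gamma)s$ entries and has at most $120r\,sLp^{-1/L}$ edges. It then $(\gamma,1)$-fits $A$. Whenever the mask has more edges than this, replace it by the mask with no edges.

(b) Take $\tau=1/\log(1/p)$ in Theorem 4.3. Then $t=(1-o(1))s$, $T=p^{-o(1)}$ and $\Lambda\ge(1-\theta-o(1))\log(1/p)$. Inequality (4) gives necessity.

For sufficiency, use Theorem 4.4(b) with $\Delta=p^{-(1-\theta)/L}$. Delete all edges if there are more than $2\Delta sL\log(1/p)$ of them. This happens with probability $o(1)$ and cannot increase the mutual information. ∎

### A.6 Proof of Corollary 5.1

The inputs are independent of $A$. Each of the $mn$ label coordinates has variance $2k$, so the differential entropy of the labels given the inputs is at most $\frac{mn}2\log(4\pi ek)$. Given $A$ as well, it equals $\frac{mn}2\log(2\pi ek)$. By data processing,

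$$I(G;A)\le\frac{mn}{2}\log2=\frac{sm\log 2}{2k}.$$

The second claim is Theorem 4.5(b) with $\theta=0$. ∎

### A.7 Proof of Corollary 6.1

(a) Replace each weight matrix by a copy of the mask in Theorem 4.4(a), with $r=\lceil\log_2(nsLD)\rceil$. Apply the original biases and activations at the outputs of each copy. The expected total number of lost entries is at most $1/n$, so with probability at least $1-1/n$ none is lost.

(b) Put

$$b=\big\lceil\min\{\sqrt D,\sqrt{\log n/\log k}\}\big\rceil,\qquad L=1+\lceil\sqrt b\rceil .$$

Then $b,L\to\infty$, $L=o(b)$, $b=o(D)$ and $k^b=n^{o(1)}$. Split the target into $\lceil D/b\rceil$ groups of at most $b$ consecutive layers.

Consider a group with $b'$ layers. By duplicating neurons, each of its outputs can be computed on a complete $k$-ary tree of depth $b'$, with weight zero on unused edges. The trees do not depend on the target. Together they have $n'=nk^{b'}$ leaves and at most $2n'$ edges.

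Each input of the group is needed at no more than $k^{b'}$ leaves, because every neuron has at most $k$ outgoing edges. Feeding the leaves from $k^{b'}$ copies of each input is therefore multiplication by an $n'\times n'$ matrix with at most one nonzero in each row and column. Theorem 4.4(a) implements this matrix with depth $L$ and at most $30rL(n')^{1+1/L}$ edges in expectation. We then merge the copies of each input, which adds neither edges nor depth.

A choice $r=O(\log n)$ makes the total failure probability at most $1/n$. Each group uses $n^{1+o(1)}$ edges in expectation, and the total depth is at most $D+L\lceil D/b\rceil=(1+o(1))D$. ∎

### A.8 Proof of Theorem 6.2

(a) The restriction of $f$ to a line has at most $P=(W+1)^L$ affine pieces. Indeed, on an interval where all neurons of smaller depth are affine, each of the at most $W$ neurons of the next depth adds at most one breakpoint.

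Let $g(x)=f(x)-Ax$ and $\eta=1/(2nP)$. For a coordinate $j$, fix the other coordinates and split the line into maximal intervals on which $g$ is affine. Call $x$ *$j$-good* if the interval containing $x_j$ has Gaussian measure at least $\eta$. This fails with probability at most $P\eta=1/(2n)$.

Conditioned on an interval of measure at least $\eta$, the density of $x_j$ is at most $1/(\eta\sqrt{2\pi})$. A density bounded by $M$ has variance at least $1/(12M^2)$, so the conditional variance of $x_j$ is at least $\eta^2/2$. Since $g$ is affine on the interval,

$$\mathbb E\big[\|\partial_jg\|^2\,\mathbf 1\{x\text{ is }j\text{-good}\}\big]\le2\eta^{-2}\,\mathbb E\|g\|^2 .$$

With probability at least $1/2$, the point $x$ is $j$-good for every $j$. Conditioned on this event, the mean of $\|\nabla g\|_F^2$ is at most

$$4n\eta^{-2}\,\mathbb E\|g\|^2=16n^3P^2\,\mathbb E\|g\|^2\le s/2 .$$

By the first part of Lemma 4.1, some $w$ satisfies $\|\Phi_G(w)-A\|_F^2\le s/2$. Apply Lemma 4.2 with $\Psi=\Phi_G$, $\beta=1/2$ and $\tau=1/4$, and continue as in A.3.

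(b) Discard the nodes that have no path to the output. Let $z_v$ be the pre-activation of a hidden node $v$, or the coordinate itself if $v$ is an input. At any point, the chain rule gives real numbers $w_{uv}$ and $\lambda_v$ such that

$$\nabla z_v=\sum_{u\to v}w_{uv}\nabla z_u\quad(v\text{ hidden}),\qquad \nabla^2f=\sum_{v\text{ hidden}}\lambda_v\,\nabla z_v\nabla z_v^T .$$

There are at most $W$ hidden nodes, each of depth at most $L-1$. Hence the matrix $H=\nabla_y\nabla_xf$ always lies in the image of a polynomial map that depends only on $G$, has at most $2W$ variables, and has degree at most $2L-1$.

Integrating by parts twice gives $\mathbb EH-A=\mathbb E[(f-y^TAx)\,yx^T]$. The products $y_ix_j$ are orthonormal in $L^2$, so $\|\mathbb EH-A\|_F^2\le(1-\gamma)s$. The sampling step in A.1 and the argument in A.3 now apply with $H$ in place of $\nabla f$. ∎
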